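# ADAPTIVE HIGH-CONFIDENCE ESTIMATES OF INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\theta_k=\int\{f^{(k)}(x)\}^2dx$ is to be estimated from $n$ independent observations with density $f$. The characteristic function of $f$ is assumed to decay, in an integrated sense, with an unknown exponent $p>k+1/2$. The density is assumed to be bounded, except that unbounded densities are also treated when $k=0$ and $p<1$. For large $n$ and all $\log\log n\le t\le n$, the minimax order of the error exceeded with probability $4e^{-t}$ is determined. It is attained by an estimate which depends on $t$ but not on $p$. The same estimate attains the normal quantile given by the information bound, with the exact constant, when $p>2k+1/2$, $t=o(n)$ and $t/n^{\gamma}\to\infty$, where $\gamma=(8k+3-4p)/(4k+1)$. For unbounded densities the first condition becomes $p>2/3$. The thresholds on $p$ and the exponent $\gamma$ are sharp. Thus efficiency at high confidence extends below $p=2k+3/4$, where uniform root $n$ consistency ends. Finally, a modification which depends on neither $p$ nor $t$ is given. For $p>2k+3/4$ it is asymptotically normal and obeys the efficient normal deviation bound for every $1\le t\le n/\log n$.

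*Key words and phrases.* Density derivative, adaptive estimation, information bound, minimax quantile, moderate deviation, $U$-statistic.

## 1. Introduction and motivation

Suppose that $X_1,\dots,X_n$ are independent with a common unknown density $f$ on the real line, and write $\phi_g(\lambda)=\int e^{i\lambda x}g(x)\,dx$. For a fixed integer $k\ge0$, the parameter of interest is

$$\theta_k=\theta_k(f)=\int\{f^{(k)}(x)\}^2dx=(2\pi)^{-1}\int\lambda^{2k}|\phi_f(\lambda)|^2d\lambda,\tag{1.1}$$

derivatives being taken in the $L^2$ sense. It enters the variance of rank procedures when $k=0$ and plug-in bandwidth selectors when $k\ge1$. The nonparametric information bound for $\theta_k$ is $\sigma_f^2/n$, where

$$\sigma_f^2=4\operatorname{Var}f^{(2k)}(X_1).\tag{1.2}$$

Wu (1995) estimated (1.1) by cutting off the sample characteristic function at a cross-validated frequency. His assumption was the following.

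**Condition (A).** For some unknown $p>k+1/2$, $|\phi_f(\lambda)|=O(|\lambda|^{-p})$ as $|\lambda|\to\infty$.

According to his Theorem 2.1, the error is $O_p(n^{-(2p-2k-1)/(2p)})$ for $p<2k+1$, is $O_p(n^{-1/2}\log n)$ for $p=2k+1$, and is asymptotically $N(0,\sigma_f^2/n)$ for $p>2k+1$.

Other estimates are known to do better. To describe them, read $p-1/2$ as the order of smoothness and put

$$a=\frac{2p-2k-1}{2p-1/2}.\tag{1.3}$$

For known smoothness, Bickel and Ritov (1988) attained the information bound when $p>2k+3/4$ and showed that the best rate is $n^{-a}$ otherwise. Fan (1991) treated the white noise model. Efromovich and Low (1996a, b) showed that unknown smoothness costs nothing in the first case, whereas in the second case the adaptive root mean squared error is of order $(\sqrt{\log n}/n)^a$. The adaptive theory for Gaussian models was developed further by Laurent and Massart (2000), Johnstone (2001), Cai and Low (2006) and Klemelä (2006). For bounded densities on the line and $k=0$, Laurent (2005) and Giné and Nickl (2008) gave adaptive estimates with these properties.

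These rates describe the typical size of the error. A different question is how small the error can be made when it may be exceeded only with probability about $e^{-t}$. The normal approximation suggests $\sigma_f(2t/n)^{1/2}$, but a limit theorem gives no guarantee when $t$ grows with $n$. For a mean, this question was studied by Catoni (2012) and by Devroye, Lerasle, Lugosi and Oliveira (2016). General lower bounds are discussed by Ma, Verchand and Samworth (2024) and Ermakov (2025). For quadratic problems, the closest results are the Gaussian deviation inequalities of Laurent and Massart (2000), the robust $U$-statistics of Joly and Lugosi (2016), the tail bounds for collision counts of Skorski (2020), and the discrete goodness-of-fit tests of Diakonikolas, Gouleakis, Peebles and Price (2018) and Gupta and Price (2022).

In this paper we answer the question for $\theta_k$. Condition (A) is replaced by its integrated form, which it implies for a suitable $L$, and which also holds on Sobolev balls of order $p-1/2$.

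**Condition (B).** For some $p>k+1/2$ and $L\ge1$,
$$\int_{|\lambda|>\Lambda}|\phi_f(\lambda)|^2d\lambda\le L\Lambda^{1-2p}\qquad\text{for all }\Lambda\ge1.$$

Throughout, $\mathcal F$ denotes a class of one of two kinds.

*Case I.* Here $k\ge0$, and $\mathcal F$ consists of the densities which satisfy Condition (B) and $f\le L$. We set $\alpha=1$ and $p_0=2k+1/2$.

*Case II.* Here $k=0$ and $1/2<p<1$, and $\mathcal F$ consists of all densities which satisfy Condition (B). We set $\alpha=p$ and $p_0=2/3$.

If $p>1$, then Condition (B) makes $\phi_f$ integrable and $f$ bounded. If $p=1$, then $f$ falls under Case II with every smaller exponent. Hence every density satisfying Condition (A) is covered.

For $1\le t\le n$, write $\varepsilon=t/n$, $\ell=\log(e/\varepsilon)$, $b=(2p-2k-1)/(2p-\alpha)$ and

$$r_n(t)=\Big(\frac{\sqrt t}{n}\Big)^{a}+\begin{cases}\varepsilon^{b},&p<p_0,\\ (\varepsilon\ell)^{1/2},&p=p_0,\\ \varepsilon^{1/2},&p>p_0.\end{cases}\tag{1.4}$$

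Note that $b>a$, and that $b<1/2$ exactly when $p<p_0$. Also put $\tau_n=\log\log n$ and

$$\gamma=\frac{8k+3-4p}{4k+1}.\tag{1.5}$$

We show that, for large $n$ and $\tau_n\le t\le n$, $r_n(t)$ is the minimax order over $\mathcal F$ of the error exceeded with probability $4e^{-t}$. It is attained by an estimate which uses $t$, but not $p$, $L$ or the case. If $p>p_0$, $t=o(n)$ and $t/n^\gamma\to\infty$, the error bound is $\{\sigma_f+o(1)\}(2t/n)^{1/2}$, and the constant cannot be improved. In particular, the information bound is attained at high confidence for $p_0<p<2k+3/4$, although no estimate is root $n$ consistent uniformly over these classes. We know of no earlier result which gives (1.4), or efficiency in this range.

Section 2 begins with the definition of the estimate. Section 2.1 explains the construction, Section 2.2 states the upper and lower bounds, and Section 2.3 removes the dependence on $t$ when $p>p_0$. Section 3 gives examples, and Section 4 contains the proofs.

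## 2. The proposed procedure and the theoretical results

Let $\chi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis. We require that both have $2k+2$ continuous derivatives and support in $[0,S]$, for an integer $S$, and that $\int x^i\psi(x)\,dx=0$ for $0\le i\le2k+1$ [see Daubechies (1992)]. Put $\psi_{jm}(x)=2^{j/2}\psi(2^jx-m)$, define $\chi_{jm}$ likewise, and let $\Pi_J$ be the projection on the span of the $\chi_{Jm}$. Parseval's identity and integration by parts give, for any $J\ge 0$,

$$\theta_k=\sum_m\{E\chi_{Jm}^{(k)}(X_1)\}^2+\sum_{j\ge J}\beta_j,\qquad\beta_j=\sum_m\{E\psi_{jm}^{(k)}(X_1)\}^2.\tag{2.1}$$

Let $n\ge16$ and $\tau_n\le t\le n$. The first term of (2.1) is estimated without bias by

$$U_J=\frac1{n(n-1)}\sum_{i\ne i'}G_J(X_i,X_{i'}),\qquad G_J(x,y)=\sum_m\chi_{Jm}^{(k)}(x)\chi_{Jm}^{(k)}(y).$$

Put $\nu=1/(4k)$ if $k\ge1$ and $\nu=3/2$ if $k=0$. We take $J=J(t)$ to be the smallest nonnegative integer such that

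$$2^J\ge N_*\ell^{-3},\qquad N_*=\min\{n^{1/(4k+1)},\varepsilon^{-\nu}\}.\tag{2.2}$$

Next let $0\le j\le j_n=\lceil2\log_2n\rceil$. As $m$ runs through a residue class modulo $S$, the cells $[2^{-j}m,2^{-j}(m+S))$ form a partition $\mathcal P$ of the line. There are $S$ such partitions at level $j$. On the cell with index $m$, define $g(x)=\psi^{(k)}(2^jx-m)/\|\psi^{(k)}\|_\infty$.

Given an integer $K\ge2$, called the cap, retain only the first $K$ observations which fall in each cell. Let $W$ be the number of ordered pairs $i\ne i'$ such that $X_i$ and $X_{i'}$ are retained and share a cell. Let $T$ be the sum of $g(X_i)g(X_{i'})$ over these pairs. Define

$$\hat Q_{\mathcal P,K}(u)=\Big[\big\{(T-2\sqrt{uW})_+\big\}^{1/2}-5\sqrt{Ku}\,\Big]_+^2.\tag{2.3}$$

With $u=t+\log\{6S(j_n+1)^2\}$, set

$$\hat\beta_j(t)=\Gamma_j\sum_{\mathcal P}\ \max_{K\in\{2,4,8,\dots,2^{j_n}\}}\hat Q_{\mathcal P,K}(u),\qquad\Gamma_j=\frac{2^{j(2k+1)}\|\psi^{(k)}\|_\infty^2}{n(n-1)},$$

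and set $\hat\beta_j(t)=0$ for $j>j_n$. The proposed estimate is

$$\hat\theta_k(t)=U_{J(t)}+\sum_{j\ge J(t)}\hat\beta_j(t).\tag{2.4}$$

### 2.1. The rationale of the proposed procedure

An ordinary $U$-statistic at a fine resolution is vulnerable to clusters. If the data are uniform on $N$ cells, then $m$ given observations share a cell with probability $N^{1-m}$, and they produce $m(m-1)$ pairs. The effect of the cluster is quadratic in $m$, while its log probability is only linear. Such events hardly affect the variance, but they matter when $t$ is large.

We therefore use $U_J$, which carries the efficient linear term, only up to the resolution (2.2). Beyond it, the cap limits the contribution of each cell. Capping biases the statistic downward only, so that (2.3) is a lower confidence bound for every $K$. The largest of these bounds may then be used, and the size of $f$ need not be known. The following lemma makes this precise.

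**Lemma 2.1.** *Let $X_1,\dots,X_n$, $n\ge2$, be a sample from any distribution. Let $\mathcal P$ be a countable Borel partition, $g$ a Borel function with $|g|\le1$, $K\ge2$ an integer and $u>0$. Put $q_I=P(X_1\in I)$ and*
$$Q=n(n-1)\sum_{I\in\mathcal P}\big[E\{g(X_1)1_I(X_1)\}\big]^2.$$
*Let $\zeta=2^{1-K}\exp(n\sup_Iq_I)$ if $K<n$, and $\zeta=0$ otherwise. Then, with probability at least $1-6e^{-u}$,*
$$0\le Q-\hat Q_{\mathcal P,K}(u)\le6n\Big(u\sum_Iq_I^2\Big)^{1/2}+16(KuQ)^{1/2}+81Ku+\zeta Q.\tag{2.5}$$

**Remark 2.1.** Estimating a quadratic functional by the largest of several penalized statistics is an idea of Laurent and Massart (2000); see also Laurent (2005). Levelwise thresholding of sums of squares was used for integrated squared derivatives by Johnstone (2001). In uniformity testing, Gupta and Price (2022) repair the tails of the collision count by reducing the weight of crowded cells, for which they use the Huber function. The cap serves the same purpose here, for signed kernels and unknown cell probabilities.

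### 2.2. The main theoretical results

From now on, $C$ and $c$ denote positive constants which, unless stated otherwise, depend only on $k$, $p$, $L$ and the wavelet. Put $\delta=p-2k-1+\alpha/2$, which has the sign of $p-p_0$, and

$$e_j=2^{j(2k+1-2p)},\qquad x_j=2^{j(2k+1/2)}\sqrt t/n,\qquad y_j=2^{-j\delta}\varepsilon^{1/2}.$$

These quantities measure the signal, the quadratic noise and the linear noise at level $j$.

**Lemma 2.2.** *Let $f\in\mathcal F$ with $p\le2k+1$, and let $n\ge16$ and $\tau_n\le t\le n$. There is an event $\Omega_t$, of probability at least $1-e^{-t}$, on which, for every $J\ge0$,*
$$0\le\sum_{j\ge J}\{\beta_j-\hat\beta_j(t)\}\le C(\sqrt t/n)^a+C\sum_{j\ge J}\min(e_j,y_j).\tag{2.6}$$

This lemma leads to the main result.

**Theorem 2.1.** *Let $f\in\mathcal F$, $n\ge16$ and $\tau_n\le t\le n$.*

(i) *With probability at least $1-4e^{-t}$, $|\hat\theta_k(t)-\theta_k|\le Cr_n(t)$.*

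(ii) *If $p>p_0$, then $\sigma_f\le C$ and, with probability at least $1-4e^{-t}$,*
$$|\hat\theta_k(t)-\theta_k|\le\Big\{\sigma_f+\frac C{\log(en/t)}\Big\}\Big(\frac{2t}n\Big)^{1/2}+C\Big(\frac{\sqrt t}n\Big)^a.\tag{2.7}$$

(iii) *If $p>2k+3/4$ and $t=o(\log^2n)$, then $n^{1/2}\{\hat\theta_k(t)-\theta_k\}\to N(0,\sigma_f^2)$ in law.*

Neither the order in (i) nor the leading constant in (ii) can be improved, even by an estimate which uses $p$, $L$ and $t$.

**Theorem 2.2.** (i) *For all $1\le t\le n$ and every estimate $\tilde\theta$,*
$$\sup_{f\in\mathcal F}P_f\{|\tilde\theta-\theta_k(f)|\ge c\,r_n(t)\}\ge e^{-t/4}/16.\tag{2.8}$$
*This remains true if the supremum is restricted to densities with $|\phi_f(\lambda)|\le|\lambda|^{-p}$ for all $\lambda\neq0$.*

(ii) *Let $p>p_0$. Suppose that $f$ satisfies the conditions defining $\mathcal F$ with a constant smaller than $L$, and that $\sigma_f>0$. Let $0<\eta<1$, $t\to\infty$ and $t/n\to0$. For large $n$ there are $f_n^+,f_n^-\in\mathcal F$, with $f_n^\pm/f\to1$ uniformly and $\sigma_{f_n^\pm}\to\sigma_f$, such that every sequence of estimates satisfies*
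$$e^t\max_\pm P_{f_n^\pm}\big\{|\tilde\theta-\theta_k(f_n^\pm)|\ge\eta\,\sigma_f(2t/n)^{1/2}\big\}\to\infty.$$

The right side of (2.8) exceeds $4e^{-t}$ when $t\ge6$. Thus $r_n(t)$ is the minimax order for $\max(6,\tau_n)\le t\le n$, and adaptation to $p$ costs only a constant in this range. We make no claim of adaptive optimality for smaller $t$. Part (ii) is a bound of the familiar Bahadur type [cf. Ermakov (2025)]. It is included to show that such a bound holds within $\mathcal F$.

**Remark 2.2.** The ratio of $(\sqrt t/n)^a$ to $(t/n)^{1/2}$ equals $(n^\gamma/t)^{(1-a)/2}$. Let $\tau_n\le t=o(n)$. If $p>p_0$ and $t/n^\gamma\to\infty$, then (2.7) is $\{\sigma_f+o(1)\}(2t/n)^{1/2}$, uniformly over $\mathcal F$. If $p\le p_0$, or if $t/n^\gamma\to0$, then by (2.8) not even the order $(t/n)^{1/2}$ is attainable uniformly over $\mathcal F$. Hence both $p_0$ and $\gamma$ are sharp.

**Remark 2.3.** Under Condition (A), $\hat\theta_k(\tau_n)$ is asymptotically normal and efficient for $p>2k+3/4$. Its error is of smaller order than the bound of Wu (1995) for every $k+1/2<p\le2k+1$. For $p<2k+3/4$ the error is $O_p\{(\sqrt{\tau_n}/n)^a\}$. This does not conflict with the logarithmic penalty of Efromovich and Low (1996b), which concerns the mean squared error. For the same $p$, taking $t=4\log n$ and truncating the estimate to $[0,n]$ gives their order $(\sqrt{\log n}/n)^a$ for the root mean squared error.

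### 2.3. A modification of the proposed procedure

One may prefer an estimate which is not tied to a confidence level. Let $J^*=J(n/\log n)$ and define

$$\hat\theta_k^*=U_{J^*}+\min_s\Big\{\sum_{j\ge J^*}\hat\beta_j(s)+\tau_n^{-1}(s/n)^{1/2}\Big\},\tag{2.9}$$

where $s$ runs through the integers in $[\tau_n,n]$. This is a one-sided relative of the method of Lepski (1990), as applied to confidence levels by Devroye, Lerasle, Lugosi and Oliveira (2016). Put

$$d=\frac{2p-2k-1}{4k+1}=\frac a{2(1-a)}=\frac{1-\gamma}2,$$

and let $f_0(x)=(1-\cos x)/(\pi x^2)$ be the Fejér density, which belongs to every class $\mathcal F$.

**Theorem 2.3.** (i) *Let $p>p_0$. There is an $n_0$ such that, for all $n\ge n_0$, $f\in\mathcal F$ and $1\le t\le n/\log n$, with probability at least $1-5e^{-t}$,*
$$|\hat\theta_k^*-\theta_k|\le(\sigma_f+C\tau_n^{-1/2})(2t/n)^{1/2}+C(\tau_n^2/n)^d.\tag{2.10}$$
*If $p>2k+3/4$, the last term may be omitted, and $n^{1/2}(\hat\theta_k^*-\theta_k)\to N(0,\sigma_f^2)$ in law.*

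(ii) *Let $p<2k+3/4$. Suppose that, for some $D$ and all large $n$, an estimate $\tilde\theta$ satisfies*
$$P_{f_0}\{|\tilde\theta-\theta_k(f_0)|>D(t/n)^{1/2}\}\le De^{-t}\qquad\text{for all }\tau_n\le t\le n/\log n.\tag{2.11}$$
*Then, for all large $n$ and a $c>0$ which also depends on $D$,*
$$\sup_{f\in\mathcal F}P_f\{|\tilde\theta-\theta_k(f)|\ge cn^{-d}\}\ge1/2.$$

For $t\le n/\log n$, the single estimate (2.9) is therefore efficient throughout the range found in Remark 2.2, apart from a power of $\log\log n$ at the lower end. It satisfies (2.11), so for $p_0<p<2k+3/4$ the last term of (2.10) is necessary up to such a power. Since $d<a$ when $p<2k+3/4$, part (ii) also shows that no one estimate can satisfy Theorem 2.1(i) for all $p$ and all $t$. The dependence of (2.4) on $t$ is unavoidable.

## 3. Examples

Table 1 evaluates the bounds in several cases. The comparison is theoretical. The constants in (2.3) were chosen to simplify the proofs, and no claim is made about performance in small samples.

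**Table 1.** *The bound of Wu (1995), the minimax order at level $t$, and the range of $\tau_n\le t=o(n)$ in which Remark 2.2 gives efficiency over $\mathcal F$*

| $k$ | $p$ | Case | Wu (1995) | Order of $r_n(t)$ | Efficient for |
|---|---|---|---|---|---|
| 0 | 3/5 | I | $n^{-1/6}$ | $(\sqrt t/n)^{2/7}+\varepsilon^{1/2}$ | $t\gg n^{3/5}$ |
| 0 | 3/5 | II | $n^{-1/6}$ | $(\sqrt t/n)^{2/7}+\varepsilon^{1/3}$ | no $t$ |
| 0 | 7/10 | II | $n^{-2/7}$ | $(\sqrt t/n)^{4/9}+\varepsilon^{1/2}$ | $t\gg n^{1/5}$ |
| 1 | 2 | I | $n^{-1/4}$ | $(\sqrt t/n)^{2/7}+\varepsilon^{1/3}$ | no $t$ |
| 1 | 5/2 | I | $n^{-2/5}$ | $(\sqrt t/n)^{4/9}+(\varepsilon\ell)^{1/2}$ | no $t$ |
| 2 | 23/5 | I | $n^{-21/46}$ | $(\sqrt t/n)^{14/29}+\varepsilon^{1/2}$ | $t\gg n^{1/15}$ |
| 2 | 5 | I | $n^{-1/2}\log n$ | $\varepsilon^{1/2}$ | all $t$ |

The first two rows show that boundedness of $f$ has no effect on the order for small $t$, but changes it for large $t$.

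The gamma density with shape $p$ and unit scale has $|\phi_f(\lambda)|=(1+\lambda^2)^{-p/2}$. For $k=0$ its information bound is finite exactly when $\int f^3<\infty$, that is, when $p>2/3$. Wu's theorem gives efficiency for $p>1$. Theorem 2.1 gives the efficient normal limit for $p>3/4$, and efficiency at high confidence for every shape whose information bound is finite.

## 4. Proofs

Besides the inequalities of Hoeffding and Bernstein, we use the following four results.

**(F1)** [McDiarmid and Reed (2006)]. Let $V\ge0$ be a function of independent variables, and let $V_i$ be a function of all but the $i$th of them. Suppose that $0\le V-V_i\le1$ and $\sum_i(V-V_i)\le2V$. Then $P(|V-EV|\ge x)\le2\exp[-x^2/\{4(EV+x)\}]$ for $x>0$. In particular, $|V-EV|\le2\sqrt{uEV}+4u$ with probability at least $1-2e^{-u}$.

**(F2)** [Giné, Latała and Zinn (2000); Houdré and Reynaud-Bouret (2003), Theorem 3.4]. Let $G$ be a bounded symmetric kernel with $EG(x,X_1)=0$ for all $x$. Put $A_1^2=EG^2(X_1,X_2)$, $A_3^2=\sup_xEG^2(x,X_1)$ and $A_4=\sup|G|$, and let $A_2$ be the norm of $G$ as an operator on $L^2(f\,dx)$. For $t\ge1$ and an absolute constant $C$, with probability at least $1-e^{-t}$,
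$$\Big|\frac1{n(n-1)}\sum_{i\ne i'}G(X_i,X_{i'})\Big|\le C\big(A_1\sqrt t/n+A_2\varepsilon+A_3\varepsilon^{3/2}+A_4\varepsilon^2\big).$$

**(F3)** [Meyer (1992), Chapter 2]. For $g$ in the $L^2$ Sobolev space of order $k$,
$$\|g^{(k)}\|_2^2\le C\Big\{\|\Pi_0g\|_2^2+\sum_{j\ge0}2^{2jk}\|(\Pi_{j+1}-\Pi_j)g\|_2^2\Big\}.$$

**(F4)** [The Salem–Zygmund inequality; Kahane (1985), Chapter 6]. For independent random signs $\omega_m$ and an absolute constant $C$, with probability at least $1/2$,
$$\sup_x\Big|\sum_{N\le m<2N}\omega_m\cos2mx\Big|\le C\{N\log(2N)\}^{1/2}.$$

**Proof of Lemma 2.1.** Discard the cells with $q_I=0$. Let $N_I$ be the number of observations in $I$, let $c_I=E\{g(X_1)\mid X_1\in I\}$, and put $w(x)=(x\wedge K)\{(x\wedge K)-1\}$. Then $W=\sum w(N_I)$. Write
$$A=\sum_Ic_I^2w(N_I),\qquad\mu=EA,\qquad z=Ku.$$

First condition on the cell of every observation. Consider a cell $I$ with $m\ge2$ retained observations. Their values of $g$ are independent variables $Y_1,\dots,Y_m$ in $[-1,1]$ with mean $c_I$, and the cell contributes $T_I=\sum_{i\ne i'}Y_iY_{i'}$ to $T$.

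By Hoeffding's lemma, the moment generating function of $Y_i$ is everywhere at most that of $N(c_I,1)$. Since $T_I$ is affine in each $Y_i$, replacing the $Y_i$ one at a time by independent $N(c_I,1)$ variables does not decrease $E\exp(sT_I)$, for any real $s$. The quadratic form has the simple eigenvalue $m-1$, and its other eigenvalues equal $-1$. After the replacement, $T_I-m(m-1)c_I^2$ is therefore distributed as
$$(m-1)(\xi_0^2-1)+2(m-1)\sqrt m\,c_I\xi_0-\sum_{i=1}^{m-1}(\xi_i^2-1),$$
with independent standard normal $\xi_i$. For $|x|<1/2$,
$$\log E\exp\{x(\xi_0^2-1)+y\xi_0\}\le\frac{x^2+y^2/2}{1-2|x|}.$$
Hence, for $|s|<1/(2K)$,
$$\log E\exp[s\{T_I-m(m-1)c_I^2\}]\le\frac{s^2m(m-1)(1+2Kc_I^2)}{1-2K|s|}.$$
The cells are conditionally independent, so the conditional log moment generating function of $T-A$ is at most $s^2(W+2KA)/(1-2K|s|)$. By the Chernoff bound, with probability at least $1-2e^{-u}$,
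$$|T-A|\le2\{u(W+2KA)\}^{1/2}+2z.\tag{4.1}$$

Next, deleting one observation from $I$ lowers $A$ by $2c_I^2(N_I-1)1(N_I\le K)$. Each such decrement lies in $[0,2K]$, and their sum over the observations is at most $2A$. Thus (F1) applies to $A/(2K)$, and likewise to $W/(2K)$. With probability at least $1-4e^{-u}$,
$$|A-\mu|\le3\sqrt{z\mu}+8z,\qquad W\le2EW+11z.\tag{4.2}$$

Suppose that (4.1) and (4.2) hold. Then $\sqrt A\le\sqrt\mu+3\sqrt z$, and so
$$|T-\mu|\le2\sqrt{uW}+6\sqrt{z\mu}+19z.$$
Thus $y=(T-2\sqrt{uW})_+$ satisfies $\sqrt y\le\sqrt\mu+5\sqrt z$, which gives $\hat Q_{\mathcal P,K}(u)\le\mu$. In the other direction,
$$\begin{aligned}\hat Q_{\mathcal P,K}(u)\ge y-10\sqrt{zy}&\ge\mu-4\sqrt{uW}-16\sqrt{z\mu}-69z\\&\ge\mu-6\sqrt{uEW}-16\sqrt{z\mu}-81z,\end{aligned}$$
where the last step uses (4.2) and $u\le z/2$.

It remains to compare $\mu$ with $Q$. We have $Ew(N_I)\le n(n-1)q_I^2$, with equality if $K\ge n$. Hence $\mu\le Q$ and $EW\le n^2\sum q_I^2$. If $Y$ is binomial with parameters $n-2$ and $q_I$, then
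$$Ew(N_I)\ge E\{N_I(N_I-1)1(N_I\le K)\}=n(n-1)q_I^2P(Y\le K-2).$$
Moreover, $P(Y\ge K-1)\le2^{1-K}E2^Y\le2^{1-K}e^{nq_I}$. Therefore $\mu\ge(1-\zeta)Q$, and (2.5) follows. □

Write $\|\cdot\|_f$ for the norm of $L^2(f\,dx)$, and put
$$h_J(x)=EG_J(x,X_1)=(-1)^k(\Pi_Jf^{(k)})^{(k)}(x).$$

**Lemma 4.1.** *Let $f\in\mathcal F$ with $p\le2k+1$. Then $\theta_0+\theta_k\le C$ and, for all $j\ge0$, $x$ and $\eta>0$,*
$$\beta_j\le Ce_j,\qquad P(|X_1-x|\le\eta)\le C\eta^\alpha,\qquad\|h_j\|_\infty\le C2^{j(2k+1-\alpha)}.\tag{4.3}$$
*Furthermore, for all $J\ge0$,*
$$\begin{aligned}\|h_J-(-1)^kf^{(2k)}\|_f&\le C2^{-J\delta}\ \text{ and }\ \sigma_f\le C,&&\text{if }p>p_0,\\ \|h_J\|_f&\le C(J+1)^{1/2},&&\text{if }p=p_0,\\ \|h_J\|_f&\le C2^{-J\delta},&&\text{if }p<p_0.\end{aligned}\tag{4.4}$$

**Proof.** By Condition (B), the integral of $\lambda^{2k}|\phi_f|^2$ over $2^i\le|\lambda|\le2^{i+1}$ is at most $Ce_i$ for $i\ge0$. This bounds $\theta_k$, and the bound on $\theta_0$ is immediate.

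We have $|\phi_\psi(\lambda)|\le C\min(|\lambda|,|\lambda|^{-1})^{2k+2}$, so $\sum_m|\phi_\psi(\lambda+2\pi m)|$ is bounded. The coefficients $\int f^{(k)}\psi_{jm}$ are, up to normalization, the Fourier coefficients of the $2\pi2^j$-periodization of $\phi_{f^{(k)}}(\lambda)\overline{\phi_\psi(2^{-j}\lambda)}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\begin{aligned}\beta_j&\le C\int\lambda^{2k}|\phi_f(\lambda)|^2|\phi_\psi(2^{-j}\lambda)|\,d\lambda\\&\le C2^{-j(2k+2)}+C\sum_{i\ge0}e_i\min\{1,2^{(i-j)(2k+2)}\}\le Ce_j,\end{aligned}$$
because $0<2p-2k-1<2k+2$.

The second bound in (4.3) is clear in Case I, and also for $\eta>1$. In Case II, the Cauchy–Schwarz inequality on dyadic intervals gives $\int_{|\lambda|\le1/\eta}|\phi_f|\le C\eta^{p-1}$ for $\eta\le1$. Since $\phi_{f_0}(\lambda)=(1-|\lambda|)_+$ and $f_0\ge c$ on $[-1,1]$,
$$P(|X_1-x|\le\eta)\le CEf_0\{(X_1-x)/\eta\}\le C\eta\int_{|\lambda|\le1/\eta}|\phi_f|\le C\eta^p.$$
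The third bound in (4.3) follows from the second and from
$$|G_j(x,y)|\le C2^{j(2k+1)}1(|x-y|\le S2^{-j}).\tag{4.5}$$

We turn to (4.4). In the sum $h_{j+1}-h_j=\sum_m\{E\psi_{jm}^{(k)}(X_1)\}\psi_{jm}^{(k)}$, at most $S$ terms are nonzero at any point. Hence, by (4.3),
$$\|h_{j+1}-h_j\|_f^2\le C\beta_j2^{j(2k+1-\alpha)}\le C2^{-2j\delta}.$$
Since $\|h_0\|_f\le C$, summation settles the case $p<p_0$.

If $p>p_0$, the same bound shows that $h_J$ converges in $L^2(f\,dx)$, at rate $2^{-J\delta}$, to a limit of norm at most $C$. Here $p>2k+1/2$, so $f^{(2k)}\in L^2$, and (F3) shows that $h_J\to(-1)^kf^{(2k)}$ in $L^2(dx)$. This identifies the limit.

If $p=p_0$ in Case I, then $2^{2jk}\beta_j\le C$, and (F3) gives $\|h_J\|_f^2\le L\|h_J\|_2^2\le C(J+1)$.

Finally, let $p=2/3$ in Case II. Then $h_j=\Pi_jf$, $\|h_j\|_\infty\le C_12^{j/3}$ for a constant $C_1\geq 1$, and $\|h_J-h_j\|_2^2\le\|f-h_j\|_2^2\le C2^{-j/3}$ for $j\le J$. On the set $B_j=\{|h_J|>2C_12^{j/3}\}$ we have $|h_J-h_j|>2^{j/3}$, so its Lebesgue measure $|B_j|$ is at most $C2^{-j}$. Consequently
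$$\int_{B_j}f\le\|h_j\|_\infty|B_j|+\|f-h_j\|_2|B_j|^{1/2}\le C2^{-2j/3}.$$
As $B_J$ is empty, $\|h_J\|_f^2\le C+C\sum_{j<J}2^{2j/3}\int_{B_j}f\le C(J+1)$. □

**Lemma 4.2.** *Let $f\in\mathcal F$ with $p\le2k+1$, and let $J\ge0$, $N=2^J$ and $1\le t\le n$. Put $Z_J=2n^{-1}\sum_i\{h_J(X_i)-Eh_J(X_1)\}$ and*
$$\Delta(J,t)=(N^{4k+1}/n)^{1/2}+N^{2k+1-\alpha}\varepsilon^{1/2}+N^{2k+1}\varepsilon^{3/2}.$$
*With probability at least $1-3e^{-t}$,*
$$|Z_J|\le2\{\operatorname{Var}h_J(X_1)\}^{1/2}(2\varepsilon)^{1/2}+C\varepsilon^{1/2}\Delta(J,t)\tag{4.6}$$
*and $|U_J-EU_J-Z_J|\le C\varepsilon^{1/2}\Delta(J,t)$.*

**Proof.** Bernstein's inequality and (4.3) give (4.6) with probability at least $1-2e^{-t}$.

The difference $U_J-EU_J-Z_J$ is the $U$-statistic whose kernel is $G_J$ centered in both arguments. Centering increases each of the four norms in (F2) by a factor of at most 4. The density of $X_1-X_2$ is bounded by $\theta_0$, so (4.5) gives $A_1\le CN^{2k+1/2}$. By Schur's test and (4.3), $A_2\le C\sup_xE|G_J(x,X_1)|\le CN^{2k+1-\alpha}$. Similarly, $A_3\le CN^{2k+1-\alpha/2}$ and $A_4\le CN^{2k+1}$. With these bounds, the third term in (F2) is the geometric mean of the second and the fourth. The assertion follows. □

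**Proof of Lemma 2.2.** Let $\Omega_t$ be the event that (2.5) holds for all the levels, partitions and caps used in Section 2. There are at most $S(j_n+1)^2$ combinations, so $P(\Omega_t)\ge1-e^{-t}$. Since $t\ge\tau_n$, we have $u\le Ct$. The sum of $\Gamma_jQ$ over the partitions at level $j$ is $\beta_j$. Hence, on $\Omega_t$,
$$0\le\beta_j-\hat\beta_j(t)\le\beta_j\le Ce_j.\tag{4.7}$$

Fix $j\le j_n$ and a partition at this level, and write $N=2^j$ and $\bar q=\sup q_I$. Then $\bar q\le CN^{-\alpha}$ by (4.3), and $\sum q_I^2\le S\theta_0/N$ by the Cauchy–Schwarz inequality. Take the smallest available cap with
$$K\ge\min(n,\,1+2n\bar q+2\log n).$$
For this cap, $\zeta\le1/n$. If $N\le n^{1/2}$ then $nN^{-\alpha}\ge n^{1/2}$, and otherwise $N^{2p-1}\ge n^{p-1/2}$. In both situations, $K\le C(nN^{-\alpha}+N^{2p-1})$. It follows that
$$\Gamma_jKu\le C(N^{2k+1-\alpha}\varepsilon+N^{2k+2p}t/n^2)=C(y_j^2+x_j^2)/e_j.$$
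We also have $\Gamma_jn(u\sum q_I^2)^{1/2}\le Cx_j$, $\Gamma_jQ\le Ce_j$ and $e_j/n\le x_j$. Multiplying (2.5) by $\Gamma_j$ and summing over the partitions gives
$$\beta_j-\hat\beta_j(t)\le C\{x_j+y_j+(x_j+y_j)^2/e_j\}.$$
Use this bound when $x_j+y_j\le e_j$, and (4.7) otherwise. The result is
$$\beta_j-\hat\beta_j(t)\le C\min(e_j,x_j)+C\min(e_j,y_j).$$
This also holds for $j>j_n$, since then $x_j/e_j=2^{j(2p-1/2)}\sqrt t/n\ge1$.

The sequence $e_j$ decreases geometrically, $x_j$ increases geometrically, and they cross where $2^{j(2p-1/2)}=n/\sqrt t$. Therefore
$$\sum_{j\ge0}\min(e_j,x_j)\le C(\sqrt t/n)^a,\tag{4.8}$$
which proves (2.6). □

**Proof of Theorem 2.1.** We may assume that $p\le2k+1$. Indeed, the classes decrease as $p$ increases, and for $p=2k+1$ we have $a>1/2$, so that $(\sqrt t/n)^a\le\varepsilon^a\le C\varepsilon^{1/2}/\ell$.

Let $J=J(t)$, $N=2^J$, $\Delta=\Delta(J,t)$ and $\Sigma=\sum_{j\ge J}\min(e_j,y_j)$. By (2.1) and Lemmas 2.2 and 4.2, with probability at least $1-4e^{-t}$, both (4.6) and
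$$|\hat\theta_k(t)-\theta_k-Z_J|\le C\{\varepsilon^{1/2}\Delta+(\sqrt t/n)^a+\Sigma\}\tag{4.9}$$
hold. Since $N_*\ge\varepsilon^{-1/(4k+1)}\ge c\ell^3$, the definition (2.2) gives
$$\varepsilon^{-1/(4k+1)}\ell^{-3}\le N\le CN_*\ell^{-3}.\tag{4.10}$$
As $\nu(2k+1)\le3/2$, the first and third terms of $\Delta$ are at most $C/\ell$.

The middle term of $\Delta$ equals $N^{2k}\varepsilon^{1/2}$ in Case I. It is at most $N^{1/3}\varepsilon^{1/2}$ in Case II with $p\ge2/3$. By (4.10) and the choice of $\nu$, each of these is at most $C/\ell$. Thus
$$\Delta\le C/\ell\qquad\text{if }p\ge p_0.\tag{4.11}$$

Suppose first that $p>p_0$. By (4.10), $N^{-\delta}\le C/\ell$. Hence $\Sigma\le\sum_{j\ge J}y_j\le C\varepsilon^{1/2}/\ell$, and (4.9) becomes
$$|\hat\theta_k(t)-\theta_k-Z_J|\le C\varepsilon^{1/2}/\ell+C(\sqrt t/n)^a.\tag{4.12}$$
By (4.4), $2\{\operatorname{Var}h_J(X_1)\}^{1/2}\le\sigma_f+C/\ell$. Together with (4.6), this proves (ii), and also (i) for $p>p_0$.

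Under the assumptions of (iii), $a>1/2$ and $\sqrt t/\ell\to0$, so the right side of (4.12) is $o(n^{-1/2})$. By (4.4), replacing $h_J$ by $(-1)^kf^{(2k)}$ changes $n^{1/2}Z_J$ by a centered variable of variance $O(N^{-2\delta})=o(1)$. The central limit theorem now gives (iii).

Next suppose that $p<p_0$, and put $N_1=\varepsilon^{-1/(2p-\alpha)}$. In both cases $2p-\alpha<1/\nu$, so $N\le CN_1$. Moreover,
$$N_1^{2k+1-\alpha}\varepsilon=N_1^{-\delta}\varepsilon^{1/2}=N_1^{2k+1-2p}=\varepsilon^b.$$
Since $b<1/2$, these identities and (4.4) show that $\varepsilon^{1/2}\Delta$ and $\varepsilon^{1/2}\|h_J\|_f$ are at most $C\varepsilon^b$. The increasing geometric sequence $y_j$ crosses $e_j$ where $2^j=N_1$, so $\Sigma\le C\varepsilon^b$. Thus (i) follows from (4.6) and (4.9).

Finally, suppose that $p=p_0$. Then $y_j=\varepsilon^{1/2}$ and $e_j=2^{-j/(2\nu)}$. At most $1+3\log_2\ell$ indices $j\ge J$ have $2^j\le N_*$. The indices with $2^j>\varepsilon^{-\nu}$ have $\sum e_j\le C\varepsilon^{1/2}$. Those with $2^j>n^{1/(4k+1)}$ have $y_j\le x_j$ and are covered by (4.8). Hence
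$$\Sigma\le C\varepsilon^{1/2}(1+\log\ell)+C(\sqrt t/n)^a.$$
Also $J+1\le C\ell$, so $\|h_J\|_f\le C\ell^{1/2}$ by (4.4). Now (i) follows from (4.6), (4.9) and (4.11). □

For the lower bounds, $P_f$ denotes the law of the whole sample. Mixtures over random signs are classical in this problem [Bickel and Ritov (1988); Fan (1991)]. The unequal treatment of the two hypotheses in the next lemma follows the idea of Efromovich and Low (1996b).

**Lemma 4.3.** *Let $g$ be a density, and let $\bar P$ be a finite mixture of laws $P_f$ with $|\theta_k(f)-\theta_k(g)|\ge2\rho$. Suppose that $\bar P\ll P_g$ and $E_g(d\bar P/dP_g)^2\le4e^{t/4}$. Then, for every estimate $\tilde\theta$, either*
$$P_g\{|\tilde\theta-\theta_k(g)|\ge\rho\}\ge e^{-t/4}/16,$$
*or $P_f\{|\tilde\theta-\theta_k(f)|\ge\rho\}\ge1/2$ for some $f$ in the mixture.*

**Proof.** Let $A=\{|\tilde\theta-\theta_k(g)|\ge\rho\}$. If $\bar P(A)\le1/2$, the second alternative holds. Otherwise, the Cauchy–Schwarz inequality gives $1/4\le\bar P(A)^2\le4e^{t/4}P_g(A)$. □

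For a single alternative $f$, the moment condition holds if $\int(f-g)^2/g\le\varepsilon/4$.

**Proof of Theorem 2.2.** (i) It suffices to treat each term of (1.4) separately. Let $\kappa>0$ be a sufficiently small constant. Every density below satisfies $|\phi_f(\lambda)|\le C\kappa|\lambda|^{-p}$ for $|\lambda|\ge1$, and those used in Case I are bounded by 1. They therefore belong to $\mathcal F$ and satisfy $|\phi_f(\lambda)|\le|\lambda|^{-p}$.

For a finite sum $v(x)=\sum_{m\ge1}v_m\cos2mx$ with $|v|\le1$, put $f_v=f_0(1+v)$. Its Fourier transform is
$$\phi_{f_0}(\lambda)+\tfrac12\sum_mv_m\phi_{f_0}(|\lambda|-2m),$$
and the summands have nonoverlapping supports. Thus $f_v$ is a density, and it has the decay stated above if $|v_m|\le C\kappa m^{-p}$. Moreover,
$$\theta_k(f_v)=\theta_k(f_0)+\sum_mb_mv_m^2,\qquad\int f_0vv'=\tfrac12\sum_mv_mv_m',\tag{4.13}$$
where $v'$ is a second such sum and $b_m=(4\pi)^{-1}\int\lambda^{2k}\phi_{f_0}^2(\lambda-2m)\,d\lambda\ge m^{2k}/(6\pi)$.

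*Step 1: the term $(\sqrt t/n)^a$, and the term $\varepsilon^b$ in Case I.* Take
$$N=\big\lceil\min\{(n^2/t)^{1/(4p-1)},\varepsilon^{-1/(2p-1)}\}\big\rceil,$$
and let $v_m=\kappa N^{-p}\omega_m$ for $N\le m<2N$, with independent random signs $\omega_m$. By (F4) and $p>1/2$, the event $\{\|v\|_\infty\le1\}$ has probability at least $1/2$. Let $\bar P$ be the mixture of the $P_{f_v}$, conditioned on this event.

The second moment of $d\bar P/dP_{f_0}$ is the mean of $(1+\int f_0vv')^n$ over two independent conditioned copies $v,v'$. Bound this power by $\exp(n\int f_0vv')$ and then remove the conditioning. With $y=n\kappa^2N^{-2p}/2$, (4.13) and the choice of $N$ give
$$E_{f_0}(d\bar P/dP_{f_0})^2\le4(\cosh y)^N\le4\exp\{N\min(y,y^2)\}\le4e^{t/4}.$$
By (4.13) again, Lemma 4.3 applies with $g=f_0$ and
$$\rho=cN^{2k+1-2p}\ge c\max\{(\sqrt t/n)^a,\ \varepsilon^{(2p-2k-1)/(2p-1)}\}.\tag{4.14}$$

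*Step 2: the term $\varepsilon^{1/2}$, and the term $(\varepsilon\ell)^{1/2}$ in Case I.* In Case I with $p=p_0$, necessarily $k\ge1$, and we take $M=\lfloor\varepsilon^{-1/(4k)}\rfloor$. Otherwise take $M=1$. Put $H=\sum_{m\le M}m^{-1}$ and $s=(\varepsilon/H)^{1/2}$. For $1\le m\le M$, let
$$v_m=\kappa m^{-p},\qquad v_m'=v_m+\kappa sm^{-1/2}.$$
The choice of $M$ gives $v_m'\le2v_m$, so $|v|,|v'|\le1/2$ for small $\kappa$. By (4.13),
$$\int\frac{(f_{v'}-f_v)^2}{f_v}\le\kappa^2s^2H=\kappa^2\varepsilon$$
and
$$\theta_k(f_{v'})-\theta_k(f_v)\ge cs\sum_{m\le M}m^{2k-p-1/2}=c(\varepsilon H)^{1/2}.$$
Here $H\ge1$ always, and $H\ge c\ell$ in Case I with $p=p_0$. Lemma 4.3 gives the required bounds.

*Step 3: Case II with $p\le2/3$.* By Step 2, we may assume that $\varepsilon$ is below any fixed positive constant. The density $g_N(x)=Nf_0(Nx)$ has $|\phi_{g_N}(\lambda)|\le1(|\lambda|<N)$ and $\int g_N^2=N/(3\pi)$.

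For $p<2/3$, take $N=\varepsilon^{-1/p}$ and $g=(1-\kappa\varepsilon)f_0+\kappa\varepsilon g_N$. Then $|\phi_g(\lambda)|\le\kappa|\lambda|^{-p}$ for $|\lambda|\ge1$ and, for small $\varepsilon$,
$$\theta_0(g)-\theta_0(f_0)\ge(\kappa^2\varepsilon^b-2\kappa\varepsilon)/(3\pi)\ge c\varepsilon^b.$$
Since $\int f_0^2/g\le(1-\kappa\varepsilon)^{-1}\le1+\varepsilon/4$, Lemma 4.3 applies with $\bar P=P_{f_0}$.

For $p=2/3$, take $M=\lfloor\frac32\log_2(1/\varepsilon)\rfloor$ and $s=(\varepsilon/M)^{1/2}$. For $1\le j\le M$, put
$$w_j=\kappa2^{-2j/3},\qquad w_j'=w_j(1+s2^{j/3})\le2w_j.$$
Let $g$ and $f$ be the mixtures which give the weights $w_j$ and $w_j'$, respectively, to $g_{2^j}$, and the remaining weight to $f_0$. For $|\lambda|\ge1$, both characteristic functions are bounded by $\sum_{2^j>|\lambda|}2w_j\le C\kappa|\lambda|^{-2/3}$.

The chi-square divergence of two such mixtures is at most that of their weights. Since $\sum_{j\ge1}2^{-j/3}<4$ and the weight of $f_0$ is at least $1/2$,
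$$\int(f-g)^2/g\le\kappa s^2M+32\kappa^2s^2\le\varepsilon/4.$$
Also $\int gg_{2^j}\ge w_j2^j/(3\pi)$ and $\int gf_0\le1$. Therefore
$$\theta_0(f)-\theta_0(g)\ge2\int g(f-g)\ge2\kappa s\sum_{j=1}^M2^{-j/3}\Big(\frac{\kappa2^{j/3}}{3\pi}-1\Big)\ge2\kappa s\Big(\frac{\kappa M}{3\pi}-4\Big).$$
For small $\varepsilon$ this is at least $c(\varepsilon\ell)^{1/2}$. Lemma 4.3 completes the proof of (i).

(ii) Trigonometric polynomials with arbitrary real frequencies are dense in $L^2(f\,dx)$, by the uniqueness theorem for Fourier transforms. Hence there is a real trigonometric polynomial $v$ such that $\int vf=0$, $\int v^2f=1$ and
$$\sigma':=2(-1)^k\int f^{(2k)}vf>\eta\sigma_f.$$
Take $s=\eta'(2t/n)^{1/2}$, where $\eta'=\eta\sigma_f/\sigma'<1$, and put $f_n^\pm=f(1\pm sv)$.

The function $\phi_{fv}$ is a finite linear combination of translates of $\phi_f$, so it satisfies the inequality of Condition (B) with some constant. Since $s\to0$, Minkowski's inequality shows that $f_n^\pm\in\mathcal F$ for large $n$. Furthermore, $(fv)^{(2k)}\in L^2(f\,dx)$. For $k=0$ this holds because $v$ is bounded and $\sigma_f<\infty$. For $k\ge1$ it holds because $f$ is bounded and $p>2k+1/2$. Hence $\sigma_{f_n^\pm}\to\sigma_f$.

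Integration by parts gives
$$\theta_k(f_n^+)-\theta_k(f_n^-)=2s\sigma'=2\eta\sigma_f(2t/n)^{1/2}.$$
The two events $A_\pm=\{|\tilde\theta-\theta_k(f_n^\pm)|\ge s\sigma'\}$ therefore cover the sample space, and one of them has $P_f$-probability at least $1/2$. Under $P_f$, each log likelihood ratio $\sum_i\log\{1\pm sv(X_i)\}$ has mean $-\eta'^2t\{1+o(1)\}$ and variance $O(t)$. So both exceed $-(1+\eta'^2)t/2$ with probability tending to 1. It follows that
$$\max_\pm P_{f_n^\pm}(A_\pm)\ge\{1/2-o(1)\}\exp\{-(1+\eta'^2)t/2\},$$
which proves (ii). □

**Proof of Theorem 2.3.** (i) When $p>2k+3/4$ we have $d>1/2$, and the last term of (2.10) is absorbed by the term containing $\tau_n^{-1/2}$. In particular, we may again assume that $p\le2k+1$.

At the level $n/\log n$ we have $\ell=1+\tau_n$. Since $\Delta(J,t)$ increases with $t$, (4.10) and (4.11) give
$$2^{-J^*\delta}=o(1/\tau_n),\qquad\Delta(J^*,t)\le C/\tau_n\quad\text{for }1\le t\le n/\log n.\tag{4.15}$$

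Write $B=\sum_{j\ge J^*}\beta_j$, $\hat B(s)=\sum_{j\ge J^*}\hat\beta_j(s)$ and $q(s)=\tau_n^{-1}(s/n)^{1/2}$. For large $n$, Lemma 2.2 and (4.15) show that, on $\Omega_s$,
$$0\le B-\hat B(s)\le C(\tau_n^2/n)^{a/2}q(s)^a+q(s)/2\le q(s)+R_n,\tag{4.16}$$
where $R_n=C(\tau_n^2/n)^d$. The last step is Young's inequality, with $d=a/\{2(1-a)\}$.

Let $s_0=\lceil\max(t,\tau_n)\rceil$. With probability at least $1-2e^{-t}$, the event $\Omega_s$ occurs for all integers $s_0\le s\le n$. Suppose that it does, and let $\hat B^*$ be the minimum in (2.9). Taking $s=s_0$ gives $\hat B^*\le B+q(s_0)$. For $s\ge s_0$, (4.16) gives $\hat B(s)+q(s)\ge B-R_n$. For $s<s_0$, we have $\hat B(s)\ge\hat B(s_0)\ge B-q(s_0)-R_n$, because (2.3) is nonincreasing in $u$. Therefore
$$|\hat B^*-B|\le q(s_0)+R_n.\tag{4.17}$$
Since $s_0\le2t\tau_n$, we have $q(s_0)\le\tau_n^{-1/2}(2t/n)^{1/2}$. Now (2.10) follows from (4.17), Lemma 4.2, (4.4) and (4.15).

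For the limit law take $t=\tau_n$, so that $s_0\le2\tau_n$. With probability tending to 1, the same bounds give
$$|\hat\theta_k^*-\theta_k-Z_{J^*}|\le C(n\tau_n)^{-1/2}+R_n=o(n^{-1/2}).$$
Since $J^*\to\infty$, the argument ends as for Theorem 2.1(iii).

(ii) Here $0<\gamma<1$. Take $t=\eta n^\gamma$ with a fixed $\eta>0$, so that $\tau_n\le t\le n/\log n$ for large $n$. Then
$$(t/n)^{1/2}=\eta^{1/2}n^{-d},\qquad(\sqrt t/n)^a=\eta^{a/2}n^{-d}.$$
Since $a<1$, we can choose $\eta$ so small that the $\rho$ of (4.14) exceeds $D(t/n)^{1/2}$. For large $n$ we have $De^{-t}<e^{-t/4}/16$. Thus (2.11) excludes the first alternative of Lemma 4.3 for the mixture of Step 1. The second alternative, with $\rho\ge c\eta^{a/2}n^{-d}$, is the assertion. □
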